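# Beyond Uniform Subsampling: How Many Labels Are Needed to Tune Kernel-Based Gradient Descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based gradient descent (KGD) is regularized by its number of iterations. We ask how many of the $n$ labels must be inspected to choose that number for the whole sample. We introduce the *empirical spread*, a label-free quantity related to Lebesgue constants, and a selection strategy that reads a small clustered subsample. The strategy satisfies an oracle inequality for every bounded kernel and every design. For Sobolev kernels it attains the minimax rates adaptively from $n^{2r/(2r+s)}$ labels, up to logarithms, where $r$ is the largest regularity considered and $s$ is the capacity index. No sequential rule can lower this exponent, and uniform subsampling needs polynomially more labels. For general kernels the optimal exponent is $(2r+\theta s)/(2r+s)$, where $\theta\in[0,1/2]$ describes the growth of the spread. The effective dimension therefore does not determine the cost of tuning.

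## 1 Introduction

KGD attains minimax rates in nonparametric regression if it is stopped at the right time. That time depends on the unknown target function, so it must be inferred from the labels. Hold-out, information criteria, the Lepskii principle and the discrepancy principle all do this by reading at least a fixed fraction of the labels.

Liu, Lei, Chang and Lin (2026) proposed to move part of this work to a subsample. Their hybrid selection strategy (HSS) calibrates a constant on a uniform subsample. It then compares the increments of the full-sample iteration with a threshold built from the empirical effective dimension. The second step still reads every label. This raises two questions. Can the entire selection be made on a small subsample? If so, should that subsample be uniform?

The obstacle is that a small uniform subsample cannot resolve the fine components of the target that the full sample will learn. It can only detect their total energy. Results for the white noise model (Szabó and van Zanten, 2020) suggest that this takes $n^{(2r+s/2)/(2r+s)}$ labels.

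This paper shows that this limit comes from sampling uniformly. The increments used by HSS are quadratic forms in the labels. When such a form is a sum of squares of well-localized averages, it can be estimated from clusters of labels of geometrically increasing size. We call the resulting rule the *localized selection strategy* (LSS).

There are three contributions.

1. For every kernel matrix, LSS satisfies an oracle inequality whose remainder is the spread divided by the number $\ell$ of labels read, up to logarithms (Theorem 1).
2. For Sobolev kernels and an unknown design density, the spread is at most logarithmic. The remainder is then essentially $1/\ell$, as for hold-out with $\ell$ validation points, although LSS fits no model. The resulting number of labels is optimal in its exponent (Theorem 2). For targets with two derivatives on $[0,1]^4$, about $n^{1/2}$ labels suffice, whereas a uniform subsample needs $n^{3/4}$.
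3. The dependence on the spread is optimal, even among rules that choose each label after seeing the previous ones (Theorem 3).

Section 2 defines LSS and reviews earlier work. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 KGD with localized selection strategy

### 2.1 KGD with localized selection strategy

Let $D=\{(x_i,y_i)\}_{i=1}^n$, and let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H_K$. We absorb the step size into the kernel and assume $K(x,x)\le1$. KGD is the iteration

$$f_0=0,\qquad f_{t+1}=f_t-\frac1n\sum_{i=1}^n(f_t(x_i)-y_i)K_{x_i}.$$

Write $\|g\|_D^2=n^{-1}\sum_i|g(x_i)|^2$ and

$$G=\frac1n\big(K(x_i,x_j)\big)_{i,j},\qquad H_t=I-(I-G)^t,\qquad \mathcal N_t=\operatorname{Tr}H_t .$$

The fitted values are $H_ty$. The trace $\mathcal N_t$ is within a factor two of the empirical effective dimension $\operatorname{Tr}[G(G+t^{-1}I)^{-1}]$. The training error $\mathcal L_t=\|y-H_ty\|^2/n$ satisfies

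$$\mathcal L_k-\mathcal L_{k'}=\frac1n\,y^\top(H_{2k'}-H_{2k})\,y,\qquad k<k'. \tag{1}$$

For $k'=k+1$ this equals $2\|f_{k+1}-f_k\|_K^2-\|f_{k+1}-f_k\|_D^2$, a combination of the two increments monitored by HSS.

**Definition 1 (Empirical spread).** For a positive semidefinite matrix $M$, let

$$\Gamma(M)=\min\Big\{\frac1n\sum_z\|a_z\|_1^2:\ M=\sum_za_za_z^\top\Big\},$$

where the minimum is over finite families in $\mathbb R^n$. The empirical spread is

$$\mathcal S_t=\max\{\Gamma(H_{2k'}-H_{2k}):\ 0\le k<t,\ k<k'\le2k+1\},\qquad \mathcal S_0=0 .$$

The minimum exists because the convex hull of $\{aa^\top:\|a\|_1\le1\}$ is compact. If $M$ averages over disjoint cells, then $\Gamma(M)\le1$ however many cells there are.

**Definition 2 (Multilevel estimate).** Fix an integer $q\ge1$, a label bound $B$, and a factorization of $M$ that attains $\Gamma(M)$. A *cluster of level $l$* is generated in two steps:

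1. Draw $z$ with probability proportional to $\|a_z\|_1^2$.
2. Draw $2^l$ independent indices $i$ with probabilities proportional to $|a_{z,i}|$, and record the values $\operatorname{sign}(a_{z,i})y_i/B$.

For $k\le l$, let $\bar X_k$ be the mean of the first $2^k$ values, and put $Z_k=\big(|\bar X_k|-2\sqrt{q2^{-k}}\big)_+^2$. The multilevel estimate of $y^\top My/n$ is

$$\hat\Delta=B^2\Gamma(M)\sum_{l=1}^q\Big(\text{mean of }Z_l-Z_{l-1}\text{ over }2^{q-l}\text{ clusters of level }l\Big),$$

with all clusters independent. It reads $q2^q$ labels. For $M=0$ set $\hat\Delta=0$.

> **Algorithm 1: KGD with LSS**
>
> **Inputs:** horizon $T$, accuracy $\epsilon\in(0,1/4]$, depth $q$, label bound $B$, noise level $\sigma>0$.
>
> **Grid:** Set $t_0=0$ and $t_{j+1}=\min\{T,\max(t_j+1,\lfloor(1+\epsilon)t_j\rfloor)\}$, until $t_J=T$.
>
> **Factorization:** For $j<J$, factorize $M_j=H_{2t_{j+1}}-H_{2t_j}$ and set $\nu_j=450B^2\Gamma(M_j)q^22^{-q}$.
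>
> **Subsampling:** Let $\tilde\Delta_j$ be the median of $R=\lceil8\log(nJ)\rceil$ independent multilevel estimates for $M_j$. Put $\underline\Delta_j=(\tilde\Delta_j-2\nu_j/\epsilon)/(1+\epsilon)$.
>
> **Selection:** With $\operatorname{pen}(t)=2\sigma^2\mathcal N_t/n$, let $\hat t$ be a grid point $t_j$ minimizing $\operatorname{pen}(t_j)-\sum_{i<j}\underline\Delta_i$.
>
> **Output:** the number of iterations $\hat t$ for KGD on $D$.

The algorithm reads $\ell=JRq2^q$ labels, counted with multiplicity. Three comments are in order.

$\diamond$ **The subsample.** It depends only on the inputs and on internal randomness. All its labels can be requested in one batch.

$\diamond$ **The levels.** A weak component spread over the domain shows up in a few large clusters. A strong component confined to a small region shows up in many small ones. The threshold in $Z_k$ prevents small clusters of pure noise from contributing variance.

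$\diamond$ **Computation.** Any factorization may be used, with its own cost in place of $\Gamma$. For Sobolev kernels the columns of $M_j^{1/2}$ suffice. They require $O(Jn^3)$ label-free operations. The saving is thus in labels, not in arithmetic.

### 2.2 Related works

$\bullet$ **Full-sample rules.** KGD was analysed by Yao et al. (2007). The rule of Raskutti et al. (2014) uses the spectrum of $G$ and the noise level, and does not adapt to regularity. Adaptive rules include hold-out (Caponnetto and Yao, 2010), Lepskii-type rules (Blanchard et al., 2019; Liu et al., 2026) and smoothed discrepancy principles (Celisse and Wahl, 2021; Nguyen and Mücke, 2026). LSS approximately minimizes the $C_p$ criterion of Mallows (1973), whose full-sample theory is classical (Kneip, 1994).

$\bullet$ **Uniform subsamples.** Signal energy can be detected from fewer observations than are needed to estimate the signal (Ingster and Suslina, 2003; Kong and Valiant, 2018). Szabó and van Zanten (2020) used this fact in distributed white noise estimation. Their threshold has the same exponent as our uniform benchmark, and we do not claim that exponent as new.

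$\bullet$ **Chosen labels.** The closest earlier work is by Blum and Hu (2018), who tune nearest-neighbour rules from a few labels of an unlabeled pool. Backurs et al. (2020) treat Lipschitz classes and Nadaraya–Watson estimators. Their guarantees are additive, with label bounds at least quadratic in the inverse accuracy. At minimax accuracy and $r\ge1/2$, such bounds are no smaller than $n$.

$\bullet$ **Techniques.** Definition 2 is a thresholded form of multilevel Monte Carlo (Giles, 2008). Giving every scale the same budget is Levin's work investment idea (see Goldreich, 2017). The functional $\Gamma$ appears in harmonic analysis (Balan et al., 2018). Our locality estimate uses the exponential weights of Combes and Thomas (1973), and related spline estimates are due to Nychka (1995) and Hangelbroek et al. (2010). Lemma A.4 is a noisy version of the Gaussian distinguishing bound of Aaronson and Ambainis (2015).

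## 3 Theoretical behaviors

Throughout, $n$ is sufficiently large, $T$ is at most a fixed power of $n$, $\epsilon\ge1/n$ and $\ell\le n$. Constants $c,C$ may depend on that power and on the constants in the assumptions. They never depend on $n,\ell,t$ or $\epsilon$.

### 3.1 Oracle inequalities for arbitrary kernels

The first statement needs no statistical model.

**Proposition 1.** *For any inputs and any $y\in[-B,B]^n$, with probability at least $1-1/n$,*

$$\mathcal L_{\hat t}+\operatorname{pen}(\hat t)\le\min_{t\le T}\Big\{\mathcal L_t+(1+6\epsilon)\operatorname{pen}(t)+\frac{CB^2\mathcal S_t\log^6n}{\epsilon^3\ell}\Big\}.$$

**Assumption 1 (Noise).** We have $y_i=f_\rho(x_i)+\xi_i$ with $\|f_\rho\|_\infty\le1$. Given the inputs, the $\xi_i$ are independent and centered, with variances $\sigma_i^2\le\sigma^2$, and $E\exp(\xi_i^2/M_0^2)\le2$.

From now on $B=\log n$. With $\mathbf f=(f_\rho(x_i))_i$, define

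$$\mathcal B_t=\frac1n\|(I-H_t)\mathbf f\|^2,\qquad \mathcal R_t=\mathcal B_t+\operatorname{pen}(t)-\frac1n\sum_i\sigma_i^2(2H_t-H_t^2)_{ii}.$$

Then

$$\mathcal B_t+\frac{\sigma^2}n\operatorname{Tr}H_t^2\le\mathcal R_t\le\mathcal B_t+\frac{2\sigma^2}n\mathcal N_t. \tag{2}$$

If all $\sigma_i$ equal $\sigma$, then $\mathcal R_t$ is exactly the expectation of $\|f_t-f_\rho\|_D^2$ given the inputs.

**Theorem 1.** *Under Assumption 1, for any inputs, with probability at least $1-3/n$,*

$$\max\{\mathcal R_{\hat t},\|f_{\hat t}-f_\rho\|_D^2\}\le\min_{t\le T}\Big\{(1+C\epsilon)\mathcal R_t+\frac{C\epsilon\mathcal N_t}n+\frac{C\mathcal S_t\log^8n}{\epsilon^3\ell}\Big\}+\frac{C\log n}{\epsilon n}.$$

**Remark 1 (Uniform subsamples).** Let $0\preceq M\preceq I$ and $\Delta=y^\top My/n$. Draw independent uniform indices $i_a,j_a$ for $a\le2^q$. The statistic

$$n4^{-q}\sum_{a,b}y_{i_a}M_{i_aj_b}y_{j_b}$$

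has mean $\Delta$. By the Hoeffding decomposition, its variance is at most $2B^2\Delta2^{-q}+B^44^{-q}\operatorname{Tr}M$. It therefore satisfies the conclusion of Lemma A.1 with $\nu=B^2(2+\sqrt{\operatorname{Tr}M})2^{-q}$. Using it in Algorithm 1 gives Proposition 1 and Theorem 1 with $1+\sqrt{\mathcal N_t}$ in place of $\mathcal S_t$.

### 3.2 The spread of Sobolev kernels

**Assumption 2 (Kernel and design).** The inputs are independent draws from a distribution $\rho_X$ on $[0,1]^d$ whose density is bounded above and away from zero. For an integer $\alpha>d/2$, we have $\mathcal H_K=H^\alpha([0,1]^d)$ with an equivalent norm. The inner product is local, that is,

$$\langle g,g'\rangle_K=\sum_{|a|,|b|\le\alpha}\int c_{ab}\,\partial^ag\,\partial^bg' \tag{3}$$

with bounded real coefficients $c_{ab}=c_{ba}$.

Up to scaling, this covers the standard Sobolev kernels. It also covers the kernel $1+\min(x,x')$ used by Liu et al., since $g(0)^2=\int_0^1(g^2-2(1-x)gg')$.

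Put $s=d/(2\alpha)$. The eigenvalues of the integral operator $L_K$ satisfy $\mu_j\asymp j^{-1/s}$ (Birman and Solomyak, 1967). In the rest of Section 3 we take $T=\lfloor(n/\log^2n)^{1/s}\rfloor$.

**Proposition 2.** *Under Assumption 2, with probability at least $1-1/n$, for all $1\le t\le T$,*

$$\mathcal S_t\le C\log n,\qquad ct^s\le\operatorname{Tr}H_t^2\le\mathcal N_t\le Ct^s,\qquad\max_z\|H_te_z\|_1\le C\log^{3/2}n .$$

Thus the effective dimension grows polynomially with $t$ while the spread stays logarithmic.

### 3.3 The optimal number of labels

**Assumption 3 (Regularity).** For some $r>0$, the target belongs to

$$\mathcal F_r=\{f=L_K^rh:\ \|h\|_\rho\le1,\ \|f\|_\infty\le1\}.$$

For fixed inputs, $\rho_X$ is understood to be their empirical distribution. Write $\psi_r=n^{-2r/(2r+s)}$ for the usual minimax rate.

**Definition 3.** A *selection rule* sees the kernel and all inputs, reads labels one at a time, and returns an integer $\hat t\ge0$. It may be randomized, and each choice may depend on the labels already read. It is *rate-optimal on* $[r_0,r_1]$ if, for each $r$ in that interval, $\|f_{\hat t}-f_\rho\|_D^2=O_P(\psi_r)$ uniformly over $\mathcal F_r$. The *label exponent* is the infimum of all $\gamma$ such that, under standard Gaussian noise, some rate-optimal rule reads $O(n^\gamma)$ labels.

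**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<r_0<r_1$.*

*(i) If all $\sigma_i$ equal $\sigma$, then with probability at least $1-4/n$,*

$$\|f_{\hat t}-f_\rho\|_D^2\le(1+C\epsilon)\min_{t\le T}E\big[\|f_t-f_\rho\|_D^2\mid x_1,\dots,x_n\big]+\frac{C\log^9n}{\epsilon^3\ell}.$$

*(ii) Take $\epsilon=1/4$ and the least $q$ for which $\ell\ge n^{2r_1/(2r_1+s)}\log^9n$. For each $r\in(0,r_1]$, uniformly over $\mathcal F_r$,*

$$\|f_{\hat t}-f_\rho\|_D^2+\|f_{\hat t}-f_\rho\|_\rho^2=O_P\big(n^{-\frac{2r}{2r+s}}\big).$$

*If $r>1/2$, then also $\|f_{\hat t}-f_\rho\|_K^2=O_P\big(n^{-\frac{2r-1}{2r+s}}\big)$.*

*(iii) The label exponent on $[r_0,r_1]$ equals $\dfrac{2r_1}{2r_1+s}$.*

*(iv) Among rules that read a uniform subsample, the label exponent equals $\dfrac{2r_1+s/2}{2r_1+s}$ if $r_1\ge s/4$. It is at least $\dfrac{4r_1}{2r_1+s}$ otherwise.*

For these kernels, part (ii) gives the rates stated for HSS in the same three norms from polynomially fewer labels. It also covers targets outside $\mathcal H_K$. In that range locality is unnecessary, so Matérn and Wendland kernels of integer Sobolev order are included.

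**Corollary 1.** *If $r_1\le1/2$, parts (ii)–(iv) hold without condition (3), for the variant of LSS given in Appendix C.*

We turn to general kernels. Fix $A\ge2$, $s\in(0,1]$ and $\theta\in[0,1/2]$. Let $\mathfrak K(s,\theta)$ be the class of kernel matrices with diagonal at most one such that

$$\mathcal N_t\le At^s,\qquad\mathcal S_t\le At^{\theta s}\log n\qquad(1\le t\le T).$$

By Remark 1, larger values of $\theta$ cost no more than $\theta=1/2$.

**Theorem 3.** *Let $0<r_0<r_1$ and $\theta s\le2r_1$. For fixed inputs, with rate-optimality required uniformly over $\mathfrak K(s,\theta)$, the label exponent on $[r_0,r_1]$ is*

$$\gamma^*=\frac{2r_1+\theta s}{2r_1+s}.$$

*LSS is rate-optimal with $O(n^{\gamma^*}\log^9n)$ labels.*

**Table 1.** Exponent of the number of labels read, for $r_1\ge s/4$.

| Method | Kernels | Exponent | Sharpness |
|---|---|---|---|
| Hold-out, Lepskii, discrepancy, HSS | general | $1$ | |
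| Uniform subsample | Sobolev | $\frac{2r_1+s/2}{2r_1+s}$ | optimal among uniform rules |
| LSS | Sobolev | $\frac{2r_1}{2r_1+s}$ | optimal among all rules |
| LSS | $\mathfrak K(s,\theta)$ | $\frac{2r_1+\theta s}{2r_1+s}$ | optimal among all rules |

## 4 Further discussion

Two different quantities govern KGD. The effective dimension determines the attainable error. The spread controls how many labels are needed to find the iteration that attains it.

If only a few fitted values are wanted, most labels need never be collected. Sampling $\ell$ indices with probabilities proportional to $|(H_{\hat t})_{zi}|$ gives an unbiased estimate of $f_{\hat t}(x_z)$ with variance at most $B^2\|H_{\hat t}e_z\|_1^2/\ell$. By Proposition 2 this is $O(\log^5n/\ell)$, which is below the remainder in Theorem 2(i).

The results have the following limits. The exponents are sharp, but the logarithmic factors are large and we report no experiments. The leading constant $1+C\epsilon$ requires the noise variance, whereas the rates require only an upper bound on it. Both that constant and the lower bounds concern the empirical norm. Sobolev kernels of fractional order, and nonlocal equivalent norms with $r>1/2$, remain open.

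## Appendix A: Sampling, locality and information estimates

**Lemma A.1.** *Let $y\in[-B,B]^n$, $\Delta=y^\top My/n$ and $\nu=450B^2\Gamma(M)q^22^{-q}$. Then $E(\hat\Delta-\Delta)^2\le\nu(\Delta+\nu)$.*

*Proof.* Given $z$, the recorded values are independent, lie in $[-1,1]$ and have mean $\mu=\langle a_z,y\rangle/(B\|a_z\|_1)$. The distribution of $z$ gives

$$v:=E\mu^2=\frac{\Delta}{B^2\Gamma(M)}.$$

Put $\tau_k=2\sqrt{q2^{-k}}$. By Hoeffding's inequality, $|\bar X_k-\mu|\le\tau_k$ except with probability $2e^{-2q}\le2\cdot4^{-q}$. On that event $|\mu|-2\tau_k\le\sqrt{Z_k}\le|\mu|$, so $|Z_k-\mu^2|\le4|\mu|\tau_k$. Since $Z_k$ and $\mu^2$ lie in $[0,1]$,

$$E(Z_k-\mu^2)^2\le64vq2^{-k}+2\cdot4^{-q}. \tag{A1}$$

Let $\hat v=\hat\Delta/(B^2\Gamma(M))$. We have $Z_0=0$ because $\tau_0\ge1$, so $E\hat v=EZ_q$. By (A1), the squared bias of $\hat v$ is at most $64vq2^{-q}+2\cdot4^{-q}$.

Inequality (A1) also gives $E(Z_l-Z_{l-1})^2\le384vq2^{-l}+8\cdot4^{-q}$. Dividing by $2^{q-l}$ and summing over $l$ bounds the variance of $\hat v$ by $384vq^22^{-q}+16\cdot4^{-q}$. Hence

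$$E(\hat v-v)^2\le448vq^22^{-q}+18\cdot4^{-q}.$$

Multiplying by $B^4\Gamma(M)^2$ proves the claim. ∎

Under Assumption 2, divide the cube into equal cells of side $h_n$, where $nh_n^d$ is of the order of a sufficiently large multiple of $\log n$. Let $\mathcal E$ be the event that every cell contains between $cnh_n^d$ and $Cnh_n^d$ inputs. Chernoff's bound gives $P(\mathcal E)\ge1-1/n$. Note that $h_n^{2\alpha}=o(1/T)$.

We use the standard interpolation inequality

$$\sum_{j=0}^\alpha h^j\|g\|_{H^j}+h^{d/2}\|g\|_\infty\le C\big(\|g\|_{L^2}+h^\alpha\|g\|_{H^\alpha}\big),\qquad0<h\le1. \tag{A2}$$

**Lemma A.2.** *On $\mathcal E$, for $h_n\le h\le1$, the left side of (A2) is at most $C(\|g\|_D+h^\alpha\|g\|_K)$.*

*Proof.* By Arcangéli et al. (2007), a finite set $Y$ with sufficiently small fill distance $\delta$ satisfies

$$\|g\|_{L^2}^2\le C\Big(\delta^d\sum_{x\in Y}|g(x)|^2+\delta^{2\alpha}\|g\|_{H^\alpha}^2\Big).$$

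Let $Y$ contain, from each cell, an input at which $|g|$ is smallest. Then $\delta\le\sqrt d\,h_n$ and $h_n^d\sum_Y|g|^2\le C\|g\|_D^2$. Substitute the resulting bound into (A2). ∎

Let $\mathcal Q$ be the boundary of the square with vertices $0$, $\frac34(1\pm\mathrm i)$ and $\frac32$. Apart from the origin, it lies in the disc $|\zeta-1|<1$. Moreover, $|1-\zeta|\le e^{-c|\zeta|}$ on $\mathcal Q$.

**Lemma A.3.** *Let $\varphi$ be holomorphic in this disc, with $\varphi(0)=0$ and $\varphi(\zeta)=O(|\zeta|^{1/2})$ at the origin. Under Assumption 2, on $\mathcal E$,*

$$\max_z\|\varphi(G)e_z\|_1\le C\sqrt{\log n}\oint_{\mathcal Q}\Big|\frac{\varphi(\zeta)}\zeta\Big|\,|d\zeta| .$$

*Proof.* Cauchy's formula, applied to each eigenvalue, gives

$$\varphi(G)=\frac1{2\pi\mathrm i}\oint_{\mathcal Q}\frac{\varphi(\zeta)}\zeta\,G(\zeta-G)^{-1}d\zeta .$$

It therefore suffices to prove $\|G(\zeta-G)^{-1}e_z\|_1\le C\sqrt{\log n}$ on $\mathcal Q\setminus\{0\}$.

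On the two edges away from the origin, $\|(\zeta-G)^{-1}\|\le C$. Since $\|Ge_z\|\le n^{-1/2}$, the Cauchy–Schwarz inequality gives the bound there.

On the other two edges put $\lambda=-\zeta$, so that $|\arg\lambda|=3\pi/4$ and $|\lambda|\le2$. Let

$$g=\frac1n\sum_i\big((G+\lambda)^{-1}e_z\big)_iK_{x_i}.$$

Its values at the inputs form the vector $G(G+\lambda)^{-1}e_z$, and

$$\langle g,\phi\rangle_D+\lambda\langle g,\phi\rangle_K=\overline{\phi(x_z)}/n\qquad\text{for all complex }\phi\in H^\alpha. \tag{A3}$$

Let $h=\max\{h_n,\min(1,|\lambda|^{1/(2\alpha)})\}$. For $\eta\in\mathbb R^d$ with $|\eta|\le1$, put

$$w(x)=e^{\eta\cdot(x-x_z)/h},\qquad u=wg,\qquad W=\|u\|_D^2+|\lambda|\|u\|_K^2 .$$

Take $\phi=wu$ in (A3). Then $\langle g,\phi\rangle_D=\|u\|_D^2$, and by (3),

$$\langle g,\phi\rangle_K=\sum_{a,b}\int c_{ab}\,(\partial-\eta/h)^au\ \overline{(\partial+\eta/h)^bu}.$$

Expanding and applying Lemma A.2, we obtain

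$$\big|\langle g,\phi\rangle_K-\|u\|_K^2\big|\le C|\eta|\Big(\sum_{j\le\alpha}h^{j-\alpha}\|u\|_{H^j}\Big)^2\le C|\eta|\big(h^{-2\alpha}\|u\|_D^2+\|u\|_K^2\big).$$

Since $|\lambda|\le2h^{2\alpha}$, this error contributes at most $C|\eta|W$ to (A3). Since $|\arg\lambda|=3\pi/4$, we also have $\big|\|u\|_D^2+\lambda\|u\|_K^2\big|\ge cW$. So there is a constant $\eta_0>0$ such that

$$W\le C|u(x_z)|/n\qquad\text{whenever }|\eta|\le\eta_0 .$$

If $|\lambda|\ge h_n^{2\alpha}$, Lemma A.2 gives $|u(x_z)|^2\le Ch^{-d}W$. Otherwise $h=h_n$, and $|u(x_z)|^2\le nW\le Ch^{-d}W\log n$. In both cases $W\le C\log n/(n^2h^d)$. Summing over the $2d$ coordinate choices of $\eta$ with length $\eta_0$ yields

$$\sum_ie^{2\eta_0|x_i-x_z|_\infty/h}|g(x_i)|^2\le\frac{C\log n}{nh^d}.$$

On $\mathcal E$ we have $\sum_ie^{-2\eta_0|x_i-x_z|_\infty/h}\le Cnh^d$. The Cauchy–Schwarz inequality now gives $\sum_i|g(x_i)|\le C\sqrt{\log n}$. ∎

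**Lemma A.4.** *Let $\Sigma\succeq0$, $\omega=\max_{i\ne j}|\Sigma_{ij}|$ and $\omega_0=\max_i\Sigma_{ii}$. Consider a rule that reads $\ell$ labels. Let $P_1$ and $P_0$ be the laws of its transcript when $y\sim N(0,I+\Sigma)$ and $y\sim N(0,I)$, respectively. Then*

$$\mathrm{KL}(P_1\|P_0)\le C\ell^2\omega^2\log n+\ell\omega_0^2 .$$

*If the rule reads a uniform subsample, then $\mathrm{KL}(P_1\|P_0)\le\ell^2n^{-2}\|\Sigma\|_{HS}^2+\ell\omega_0^2$.*

*Proof.* Condition on the internal randomness. We may assume that no index is read twice. Under $P_1$, after the set $S$ has been read, an unread $y_i$ has law $N(m_i,1+v_i)$, where

$$m_i=\Sigma_{iS}(I+\Sigma_{SS})^{-1}y_S,\qquad v_i=\Sigma_{ii}-\Sigma_{iS}(I+\Sigma_{SS})^{-1}\Sigma_{Si}\in[0,\omega_0].$$

Adaptivity does not change these formulas, since each index is a function of the earlier labels.

Freeze $m_i$ just before index $i$ is read. The frozen process is a martingale with conditionally Gaussian increments. Their conditional variances sum to $\Sigma_{ii}-v_i\le\|\Sigma_{iS}\|^2\le\ell\omega^2$. At each step the frozen $m_i$ is therefore sub-Gaussian with variance proxy $\ell\omega^2$, and $E\max_im_i^2\le C\ell\omega^2\log n$.

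Reading index $i$ adds $\frac12\big(m_i^2+v_i-\log(1+v_i)\big)\le m_i^2/2+\omega_0^2/4$ to the divergence. The chain rule gives the first claim.

For a set $S$ independent of the labels, the divergence is at most $E\|\Sigma_{SS}\|_{HS}^2/4$. A uniform $S$ contains a given pair with probability at most $\ell^2/n^2$, which gives the second claim. ∎

## Appendix B: Proofs of the propositions

**Proof of Proposition 1.** Put $\Delta_j=\mathcal L_{t_j}-\mathcal L_{t_{j+1}}$. By (1), Lemma A.1 and Chebyshev's inequality, one multilevel estimate is within

$$2\sqrt{\nu_j(\Delta_j+\nu_j)}\le\epsilon\Delta_j+2\nu_j/\epsilon$$

of $\Delta_j$ with probability at least $3/4$. The median fails this bound with probability at most $e^{-R/8}\le1/(nJ)$. Hence, with probability at least $1-1/n$,

$$(1-2\epsilon)\Delta_j-4\nu_j/\epsilon\le\underline\Delta_j\le\Delta_j\qquad\text{for all }j. \tag{B1}$$

Fix $t\le T$, and let $t'$ be the first grid point with $t'\ge t$. Then $t'\le(1+\epsilon)t$ and $\mathcal L_{t'}\le\mathcal L_t$. Since $\mathcal N_t$ is concave in $t$ and $\mathcal N_0=0$, we also have $\operatorname{pen}(t')\le(1+\epsilon)\operatorname{pen}(t)$.

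If $\hat t\ge t'$, the definition of $\hat t$ and (B1) give

$$\operatorname{pen}(\hat t)-\operatorname{pen}(t')\le\sum_{t'\le t_j<\hat t}\underline\Delta_j\le\mathcal L_{t'}-\mathcal L_{\hat t}.$$

If $\hat t<t'$, they give

$$(1-2\epsilon)(\mathcal L_{\hat t}-\mathcal L_{t'})\le\operatorname{pen}(t')-\operatorname{pen}(\hat t)+\frac4\epsilon\sum_{t_j<t}\nu_j .$$

As $(1-2\epsilon)^{-1}\le1+4\epsilon\le2$, in both cases

$$\mathcal L_{\hat t}+\operatorname{pen}(\hat t)\le\mathcal L_{t'}+(1+4\epsilon)\operatorname{pen}(t')+\frac8\epsilon\sum_{t_j<t}\nu_j .$$

We have $(1+4\epsilon)(1+\epsilon)\le1+6\epsilon$. Because $t_{j+1}\le2t_j+1$, the last sum is at most $450B^2\mathcal S_tJ^2Rq^3/\ell$. The bounds $J\le C\epsilon^{-1}\log n$ and $R,q\le C\log n$ finish the proof. ∎

**Proof of Proposition 2.** Work on $\mathcal E$. For $k<k'\le2k+1$ we have $H_{2k'}-H_{2k}=\varphi(G)^2$, where

$$\varphi(\zeta)=(1-\zeta)^k\sqrt{1-(1-\zeta)^{2(k'-k)}} .$$

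The radicand has positive real part in the disc, so $\varphi$ is holomorphic there. On $\mathcal Q$ we have $|\varphi(\zeta)|\le e^{-ck|\zeta|}\sqrt{2(k+1)|\zeta|}$, so the integral in Lemma A.3 is bounded by a constant. Factorizing by the columns of $\varphi(G)$ gives $\mathcal S_t\le C\log n$.

For $\varphi(\zeta)=1-(1-\zeta)^t$ we have $|\varphi(\zeta)|\le\min(2,t|\zeta|)$. The integral is then at most $C\log(t+1)$, which gives the bound on $\|H_te_z\|_1$.

For the upper trace bound, use (A3) with $\lambda=1/t$ and $\phi=g$. Lemma A.2 with $h=t^{-1/(2\alpha)}$ yields

$$g(x_z)/n=\|g\|_D^2+\|g\|_K^2/t\ge ct^{-s}g(x_z)^2 .$$

So each diagonal entry of $G(G+t^{-1})^{-1}$ is at most $Ct^s/n$, and $\mathcal N_t\le Ct^s$.

For the lower bound, let $\hat\mu_j$ be the eigenvalues of $G$. Lemma A.2 and the min–max principle give $\mu_j\le C(\hat\mu_j+h_n^{2\alpha})$. Hence $\hat\mu_j\ge c/t$ for $j\le t^s$, and $\operatorname{Tr}H_t^2\ge ct^s$. Neither trace bound uses (3). ∎

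## Appendix C: Proofs of the theorems and the corollary

**Proof of Theorem 1.** With probability at least $1-1/n$ we have $\|y\|_\infty\le\log n$, so Proposition 1 applies. Expanding the squares gives

$$n\mathcal L_t-\|\xi\|^2=n\mathcal B_t+2\langle\xi,(I-H_t)^2\mathbf f\rangle-\xi^\top(2H_t-H_t^2)\xi,$$

$$n\|f_t-f_\rho\|_D^2=n\mathcal B_t-2\langle\xi,H_t(I-H_t)\mathbf f\rangle+\xi^\top H_t^2\xi .$$

For a fixed vector $v$ and matrix $V$, the sub-Gaussian tail bound and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) give

$$|\langle\xi,v\rangle|\le C\|v\|\sqrt{\log n},\qquad|\xi^\top V\xi-E\xi^\top V\xi|\le C\big(\|V\|_{HS}\sqrt{\log n}+\|V\|\log n\big),$$

each except with probability $1/(4n(T+1))$. By (2), the vectors and matrices above satisfy $\|v\|^2,\|V\|_{HS}^2\le Cn\mathcal R_t$ and $\|V\|\le1$. Therefore, with probability at least $1-1/n$, for all $t\le T$,

$$\Big|\mathcal L_t+\operatorname{pen}(t)-\frac{\|\xi\|^2}n-\mathcal R_t\Big|\le\epsilon\mathcal R_t+\frac{C\log n}{\epsilon n},\qquad\|f_t-f_\rho\|_D^2\le(1+\epsilon)\mathcal R_t+\frac{C\log n}{\epsilon n}. \tag{C1}$$

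Insert the first inequality on both sides of Proposition 1 and divide by $1-\epsilon$. This bounds $\mathcal R_{\hat t}$. The second inequality then bounds the error. ∎

**Proof of Theorem 2(i).** Proposition 2 and (2) give $\mathcal N_t/n\le C\mathcal R_t$ and $\mathcal S_t\le C\log n$. Apply Theorem 1. ∎

**Proof of Theorem 2(ii).** Let $t^\star=\lceil n^{1/(2r+s)}\rceil$, and define $L_Dg=n^{-1}\sum_ig(x_i)K_{x_i}$. For $g\in\mathcal H_K$, spectral calculus gives

$$\|(I-L_D)^kg\|_D\le(k+1)^{-1/2}\|g\|_K. \tag{C2}$$

*Step 1: the bias at $t^\star$.* If $r\le1/2$, let $g$ be the projection of $f_\rho$ onto the eigenfunctions with $\mu_j\ge1/t^\star$. Then $\|f_\rho-g\|_\rho^2\le\psi_r$ and $\|g\|_K^2\le t^\star\psi_r$. By (C2), for every $t\ge1$,

$$\mathcal B_t\le2\|f_\rho-g\|_D^2+2\|g\|_K^2/t. \tag{C3}$$

Hence $E\mathcal B_{t^\star}\le4\psi_r$.

If $r>1/2$, let $g=f_\rho$ and use the identity

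$$(I-L_D)^tg=(I-L_K)^tg+\sum_{k<t}(I-L_D)^{t-1-k}(L_K-L_D)(I-L_K)^kg .$$

We have $E\|(L_K-L_D)v\|_K^2\le\|v\|_\rho^2/n$ for fixed $v$, and $\|(I-L_K)^kg\|_\rho\le C(k+1)^{-r}$. Also $\sum_{k<t}((t-k)(k+1))^{-1/2}\le C$. Minkowski's inequality and (C2) therefore give

$$E\mathcal B_t\le C(t^{-2r}+n^{-1}),\qquad E\|(I-L_D)^tg\|_K^2\le C(t^{1-2r}+t/n). \tag{C4}$$

*Step 2: the empirical norm.* In both cases $\mathcal R_{t^\star}=O_P(\psi_r)$, and the choice of $\ell$ gives $\log^9n/\ell\le\psi_r$. By Theorem 1 and Proposition 2, both $\mathcal R_{\hat t}$ and $\|f_{\hat t}-f_\rho\|_D^2$ are $O_P(\psi_r)$.

Since $\mathcal R_{\hat t}\ge c\hat t^{\,s}/n$, it follows that $\hat t=O_P(t^\star)$. The quantity $\xi^\top H_t\xi$ increases with $t$ and has conditional mean at most $Ct^s$. Hence $\xi^\top H_{\hat t}\xi/n=O_P(\psi_r)$.

*Step 3: the other norms.* KGD run for $t$ steps on a label vector $v$ returns a function with squared $K$-norm at most $t\,v^\top H_tv/n$. By linearity,

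$$\|f_{\hat t}-g\|_K\le\|(I-L_D)^{\hat t}g\|_K+\sqrt{\hat t}\,\|f_\rho-g\|_D+\sqrt{\hat t\,\xi^\top H_{\hat t}\xi/n}.$$

The last two terms are $O_P(\sqrt{t^\star\psi_r})$. For $r\le1/2$, the first is at most $\|g\|_K\le\sqrt{t^\star\psi_r}$. For $r>1/2$, the inequality $(1-(1-u)^t)^2\le tu$ on $[0,1]$ gives

$$\|(I-L_D)^{\hat t}g\|_K\le\|(I-L_D)^{t^\star}g\|_K+\sqrt{t^\star\mathcal B_{\hat t}}.$$

This has the same order, by (C4) and Step 2. Thus $\|f_{\hat t}-g\|_K^2=O_P(t^\star\psi_r)$, which is the stated $K$-norm rate when $r>1/2$. Finally, Lemma A.2 gives

$$\|f_{\hat t}-g\|_\rho^2\le C\big(\|f_{\hat t}-g\|_D^2+\|f_{\hat t}-g\|_K^2/t^\star\big)=O_P(\psi_r).$$

Together with $\|g-f_\rho\|_\rho^2\le\psi_r$, this proves (ii). ∎

**Upper bounds in Theorem 2(iii), (iv) and Theorem 3.** Part (ii) gives the upper bound in (iii).

For Theorem 3, we have $\mathcal B_t\le Ct^{-2r}$ on $\mathcal F_r$. Theorem 1 at $t^\star$ bounds the error by $C\psi_r+C(t^\star)^{\theta s}\log^9n/\ell$. This is $O(\psi_r)$ once $\ell\ge n^{(2r+\theta s)/(2r+s)}\log^9n$, and that exponent increases with $r$.

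For (iv), make the same calculation with $\theta=1/2$, using Remark 1 and Step 1 above. ∎

**Lower bounds in Theorem 2(iii), (iv) and Theorem 3.** Suppose that a rate-optimal rule reads $\ell=O(n^\gamma)$ labels, with $\gamma$ below the claimed exponent. Take $r_0\le r<r'<r_1$, with $r$ sufficiently close to $r_1$, and let $m\asymp n^{s/(2r'+s)}$.

*Step 1: a prior.* In each case we will have $m$ orthonormal eigenfunctions $\phi_1,\dots,\phi_m$ of $L_K$ whose smallest eigenvalue is $\mu\asymp m^{-1/s}$. With probability tending to one, the matrix $\Phi=(\phi_j(x_i))$ will satisfy

$$\tfrac12I\preceq\Phi^\top\Phi/n\preceq2I,\qquad\sup_x\sum_j\phi_j(x)^2\le Cm. \tag{C5}$$

We condition on such inputs. Put $\chi=\mu^{2r}/2\asymp n^{-2r/(2r'+s)}$. Each of the ratios $\chi/\psi_r$, $\chi/(m/n)$ and $(m/n)/\psi_{r_1}$ grows as a positive power of $n$.

Under $P_0$ let $f_\rho=0$. Under $P_1$ let $f_\rho=\sqrt{\chi/m}\sum_j\vartheta_j\phi_j$, with independent standard Gaussian $\vartheta_j$. The covariance of $\mathbf f$ is $\Sigma=(\chi/m)\Phi\Phi^\top$, and

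$$\omega_0\le C\chi,\qquad\|\Sigma\|\le2n\chi/m,\qquad\|\Sigma\|_{HS}^2\le4n^2\chi^2/m .$$

With probability tending to one, $m/2\le\|\vartheta\|^2\le2m$. On that event $\|L_K^{-r}f_\rho\|_\rho\le1$ and $\|f_\rho\|_D^2\ge\chi/4$.

Each value $f_\rho(x)$ is Gaussian with polynomially small variance. A union bound therefore gives $\|f_\rho\|_\infty\le1$ with probability tending to one. In the Sobolev case the union is taken over a net of polynomial size. This suffices because $H^\alpha$ embeds in $C^{1/4}$ and $\|f_\rho\|_K$ is polynomially bounded. Hence $P_1(f_\rho\in\mathcal F_r)\to1$.

*Step 2: the rule must distinguish $P_0$ from $P_1$.* Let $t^\circ$ be the first $t$ with $\operatorname{Tr}H_t^2\ge m/\log n$. It exists because $G$ has rank at least $m$. For every vector $v$, the norm $\|H_tv\|$ increases with $t$.

Under $P_0$, Chebyshev's inequality gives $\|H_{t^\circ}y\|^2/n\ge m/(2n\log n)$ with probability tending to one. This is much larger than $\psi_{r_1}$. Rate-optimality on $\mathcal F_{r_1}$ thus forces $P_0(\hat t<t^\circ)\to1$.

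Under $P_1$,

$$E\|H_{t^\circ-1}y\|^2/n\le(1+\|\Sigma\|)\frac m{n\log n}=o(\chi).$$

Outside an event of vanishing probability, $\hat t<t^\circ$ therefore implies $\|f_{\hat t}-f_\rho\|_D^2\ge\chi/8$. This is much larger than $\psi_r$. Rate-optimality on $\mathcal F_r$ thus forces $P_1(\hat t<t^\circ)\to0$.

By Pinsker's inequality, we reach a contradiction once the divergence between the transcripts tends to zero.

*Step 3: Sobolev kernels.* Take the first $m$ eigenfunctions of $L_K$. A function $g$ in their span satisfies $\|g\|_K\le Cm^{\alpha/d}\|g\|_\rho$. Then (A2) with $h=m^{-1/d}$ gives $\|g\|_\infty^2\le Cm\|g\|_\rho^2$, which is the second part of (C5). By the matrix Chernoff inequality (Tropp, 2012), the first part fails with probability at most $2me^{-cn/m}$.

Since $\omega\le\omega_0\le C\chi$, Lemma A.4 bounds the divergence by $C\ell^2\chi^2\log n$. This vanishes if $\gamma<2r/(2r'+s)$. Taking $r$ close to $r_1$ proves (iii).

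For a uniform subsample, the bound is $C(\ell^2\chi^2/m+\ell\chi^2)$. This vanishes if $\gamma<\min(2r+s/2,\,4r)/(2r'+s)$, which proves (iv).

*Step 4: the class $\mathfrak K(s,\theta)$.* It suffices to argue along a subsequence. Let $n,m,p$ be powers of two with $m^\theta/2<p\le m^\theta$. Index the inputs by pairs $(u,v)\in[n/p]\times[p]$.

Choose $p$ independent uniformly random partitions of $[n/p]$, each into $m/p$ parts of size $n/m$. Two given elements share a part of one partition with probability at most $p/m$. Since $p^2\le m$, they do so in at least $k$ partitions with probability at most $1/k!$. For large $n$ we can therefore fix the partitions so that no pair shares a part more than $\log n$ times.

Let $b_1,\dots,b_p$ be the rows of a $p\times p$ Hadamard matrix. For each $k$, and each part $U$ of the $k$-th partition, define

$$\phi_{k,U}(u,v)=\sqrt{m/p}\;\mathbf 1_U(u)\,b_k(v).$$

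These $m$ functions are orthonormal for $\|\cdot\|_D$. The diagonal entries of $\Phi\Phi^\top$ equal $m$, so (C5) holds. Its off-diagonal entries vanish when $u=u'$, and otherwise have modulus at most $(m/p)\log n$.

Take the kernel matrix $\mu\Phi\Phi^\top$ with $\mu=m^{-1/s}$. Its diagonal is at most one, and $G=\mu\Pi$ for the projection $\Pi=\Phi\Phi^\top/n$. Each $\phi_{k,U}$ has constant modulus on its $np/m$ support points, so $\Gamma(\Pi)\le p$. It follows that

$$\mathcal N_t\le m\min(1,t\mu)\le t^s,\qquad\mathcal S_t\le p\min(1,2t\mu)\le2t^{\theta s}.$$

The matrix therefore belongs to $\mathfrak K(s,\theta)$.

Here $\omega\le\chi p^{-1}\log n$, so Lemma A.4 bounds the divergence by $C\ell^2\chi^2p^{-2}\log^3n+\ell\chi^2$. This vanishes if $\gamma<\min(2r+\theta s,\,4r)/(2r'+s)$. Since $\theta s\le2r_1$, taking $r$ close to $r_1$ proves Theorem 3. ∎

**Proof of Corollary 1.** The lower bounds, and the upper bound in (iv), did not use (3). It remains to prove (ii).

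Let $K'$ satisfy Assumption 2 with the same $\alpha$, and let $G'$ be its normalized kernel matrix. Put $H_t'=tG'(I+tG')^{-1}$. Run Algorithm 1 with

$$M_j=H'_{t_{j+1}}-H'_{t_j},\qquad\operatorname{pen}(t)=2\sigma^2\operatorname{Tr}H_t'/n .$$

For $k<k'\le2k+1$, the square root of $H'_{k'}-H'_k$ is $\varphi(G')$, where

$$\varphi(\zeta)=\sqrt{(k'-k)\zeta}\,(1+k\zeta)^{-1/2}(1+k'\zeta)^{-1/2}.$$

The integral in Lemma A.3 is again bounded, so $\Gamma(M_j)\le C\log n$. The proof of Proposition 1 applies with $y^\top(I-H_t')y/n$ in place of $\mathcal L_t$.

After subtracting $\|\xi\|^2/n$, the new penalized criterion has mean between $\mathcal R_t'$ and $2\mathcal R_t'$, where

$$\mathcal R_t'=\frac1n\mathbf f^\top(I-H_t')\mathbf f+\frac{\sigma^2}n\operatorname{Tr}H_t' .$$

Its linear and quadratic noise terms have $\|v\|^2,\|V\|_{HS}^2\le Cn\mathcal R_t'$. The argument for Theorem 1 therefore gives

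$$\mathcal R'_{\hat t}\le C\mathcal R'_{t^\star}+C\log^9n/\ell$$

with probability tending to one.

For $t\ge1$, the first term of $\mathcal R_t'$ equals $\min_g\{\|f_\rho-g\|_D^2+\|g\|_{K'}^2/t\}$. The function $g$ from Step 1 of the proof of (ii) thus shows that $\mathcal R'_{t^\star}=O_P(\psi_r)$.

Inequality (C3) holds for every $g\in\mathcal H_K$, and equivalence of the two norms gives $G\preceq CG'$. Together these yield $\mathcal R_t\le C\mathcal R_t'$ for all $t\ge1$, and $\mathcal R_0=\mathcal R'_0$. Hence $\mathcal R_{\hat t}=O_P(\psi_r)$. By (C1), the remainder of Steps 2 and 3 in the proof of (ii) applies unchanged. ∎
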